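# Beyond Expected Descent: The Exact Range of a Probabilistic Learning Rate Scheduler on Non-Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic learning rate scheduler (PLRS) draws each learning rate $\eta$ independently from an interval $[L_{min},L_{max}]$. On $\beta$-smooth non-convex functions, the standard guarantee requires each step to decrease the function on average, which amounts to $\mathbb E|1-\beta\eta|^2<1$. We ask how large the interval can really be for bounded functions with Lipschitz gradient and Lipschitz Hessian, and show that the *first* moment decides. If $\mathbb E|1-\beta\eta|<1$, gradient descent finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ expected steps in every dimension. If $\mathbb E|1-\beta\eta|>1$, it can need $\exp(\epsilon^{-c})$ steps in dimension three. Without the Hessian assumption, the second moment condition is the sharp one. For learning rates uniform on $(0,L_{max}]$, the two thresholds are $\beta L_{max}=2+\sqrt2$ and $\beta L_{max}=3$. Between them, we also find the exact power of the gradient noise that limits the attainable accuracy.

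## 1 Introduction

Schedulers that repeatedly raise and lower the learning rate are common in neural network training [13, 15]. Devapriya et al. [7] proposed a random version, PLRS, in which every learning rate is a fresh uniform sample from $[L_{min},L_{max}]$. They study bounded non-convex functions with a $\beta$-Lipschitz gradient and a Lipschitz Hessian. Their descent theorem requires $L_{max}<1/\beta$, while their experiments place $L_{max}$ just below the value at which the loss starts to rise.

For a constant learning rate, the worst-case behavior on smooth non-convex functions is known throughout the admissible range $(0,2/\beta)$ [14]. A random learning rate can be treated as multiplicative gradient noise. The descent lemma, used as in Bottou et al. [4], then gives convergence when $\mathbb E|1-\beta\eta|^2<1$. This allows some steps longer than $2/\beta$, and it is the weakest sufficient condition that we know of for general non-convex functions.

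More is possible with convexity. Grimmer [9] showed that periodic long steps can improve the convex guarantee. On a positive definite quadratic, the law of large numbers gives convergence as soon as $\mathbb E\log|1-\lambda\eta|<0$ at every eigenvalue $\lambda$. Kalousek [11] used this to accelerate gradient descent, and Altschuler and Parrilo [2] extended the acceleration to separable convex functions. A logarithmic criterion also governs local stability at minima, as Chemnitz and Engel [6] showed for stochastic gradient descent (SGD).

When the logarithmic condition holds and the second moment condition fails, the iterates have rare large spikes. This mechanism goes back to Kesten [12]. Gürbüzbalaban et al. [10] studied the resulting heavy tails for random learning rates in linear regression, and Gess and Heydecker [8] analyzed spikes of SGD by large deviations. To our knowledge, no earlier work determines when such spikes prevent efficient non-convex optimization.

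### 1.1 Motivation

For learning rates uniform on $(0,L_{max}]$, expected descent holds when $\beta L_{max}<3$. Quadratics remain stable until $\beta L_{max}\approx4.59$. It is natural to guess that one of these is the true limit under the regularity assumptions of [7]. We show that neither is.

The reason is a balance between two effects. While the iterate follows a valley with gradient norm $r$, the function drops by about $r^2$ per step. Meanwhile the Hessian changes by $O(r)$ per step, which moves $O(r^2)$ of the gradient into directions of high curvature, where it can grow into a spike. Since the two orders match, the descent can pay for a potential that is *linear* in the high-curvature part of the gradient. Such a potential only needs to contract in the first moment.

### 1.2 Our contributions

1. We prove a dimension-free $O(\epsilon^{-2})$ guarantee under $\mathbb E|1-\beta\eta|<1$, including ranges where a step can increase the function on average (Theorem 1).
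2. We show that this threshold is sharp. Beyond it, the worst-case time is exponential in a power of $1/\epsilon$ (Theorem 2).
3. We show that, beyond expected descent, neither boundedness nor Hessian regularity can be dropped. The exponential constant and the noise exponent in our guarantee are also necessary (Theorem 3).

The thresholds hold for general bounded distributions of the learning rate. Our lower bounds adapt the ratchet of Chauwin et al. [5], in which alternation between two shifted periodic potentials produces one-way motion. Here the spikes drive the alternation, inside a single fixed objective.

## 2 Probabilistic learning rate scheduler

For $f:\mathbb R^d\to\mathbb R$ and a fixed initial point $x_0$, consider
$$x_{t+1}=x_t-\eta_{t+1}\big(\nabla f(x_t)+\xi_t\big).\tag{1}$$
Here $\xi_t$ is the gradient noise, and $\eta_{t+1}$ is a copy of a random variable $\eta$, independent of the past. Throughout,
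$$0<\eta\le L_{max},\qquad \mathbb P(\eta<2/\beta)>0.$$
PLRS is the case $\eta\sim\mathcal U[L_{min},L_{max}]$. Our results are stated through the moments
$$m(p)=\mathbb E|1-\beta\eta|^p,\qquad p>0.$$
The function $m$ is continuous, and $m(p)^{1/p}$ is nondecreasing.

**Remark 1.** With exact gradients, the descent lemma for a $\beta$-smooth function reads
$$\mathbb E[f(x_{t+1})\mid x_t]\le f(x_t)-\frac{1-m(2)}{2\beta}\|\nabla f(x_t)\|^2.\tag{2}$$
Equality holds for $f(x)=\beta x^2/2$. Thus expected descent fails when $m(2)>1$.

## 3 Preliminaries and definitions

We write $H(x)=\nabla^2f(x)$. Vector norms are Euclidean and matrix norms are operator norms.

**Definition 1.** A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. It is *$\rho$-Hessian Lipschitz* if $\|H(x)-H(y)\|\le\rho\|x-y\|$ for all $x,y$.

**Definition 2.** The time to reach an $\epsilon$-stationary point is
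$$\tau_\epsilon=\inf\{t\ge0:\|\nabla f(x_t)\|\le\epsilon\}.$$

**Definition 3.** For $\beta,\rho,\Delta>0$, where $\Delta$ bounds $\sup f-\inf f$, the *gradient scale* and the *depth* are
$$G=\beta^2/\rho,\qquad D=\rho^2\Delta/\beta^3.$$

Replace $f(x)$ by $(\rho^2/\beta^3)f(\beta x/\rho)$ and $\eta$ by $\beta\eta$. This preserves (1), divides gradients and noise by $G$, and makes $\beta=\rho=1$ and $\Delta=D$. We use these units in the appendix.

The positive constants $c,C,D_0$ depend only on the distribution of $\beta\eta$ and on the exponent $p$ or $q$ in the statement. The values of $c$ and $C$ may change between lines.

## 4 Proof of convergence and its sharpness

**Assumptions 1.**

- **A1** The function $f$ is $\beta$-smooth.
- **A2** The function $f$ is $\rho$-Hessian Lipschitz.
- **A3** The noise satisfies $\|\xi_t\|\le\sigma$ for all $t$.
- **A4** The function satisfies $\sup f-\inf f\le\Delta$.

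These correspond to the regularity and boundedness assumptions of [7]. We do not assume the strict saddle property, local strong convexity or unbiased noise, and we use no theorem from [7].

We first note that it suffices to check the largest curvature.

**Lemma 1.** Suppose that $m(p)<1$, and that either $p\ge1$ or $\eta$ is uniform. Then
$$\mathbb E|1-\lambda\eta|^p<1\qquad\text{for all }0<\lambda\le\beta.\tag{3}$$

*Proof.* For $p\ge1$, the left side is convex in $\lambda$ and equals $1$ at $\lambda=0$.

For the uniform case, take $\beta=1$ and $\eta\sim\mathcal U[a,b]$, so that $a<2$. We must show that $\int_{a\lambda}^{b\lambda}(|1-v|^p-1)\,dv<0$. The integrand is negative on $(0,2)$ and positive on $(2,\infty)$. This settles the case $b\lambda\le2$. Otherwise,
$$\int_{a\lambda}^{b\lambda}=\int_a^b+\int_{a\lambda}^a-\int_{b\lambda}^b\le\int_a^b<0.\qquad\blacksquare$$

Our first theorem gives convergence whenever $m(1)<1$.

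**Theorem 1.** Let $1\le p<2$ and $m(p)<1$. Under A1–A4, for every $d$, $x_0$ and $T\ge1$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le Ce^{CD}G^2\left(\frac1T+\Big(\frac\sigma G\Big)^p\right).$$
In particular, if $m(1)<1$ and $\sigma=0$, then $\nabla f(x_t)\to0$ almost surely and $\mathbb E\tau_\epsilon\le Ce^{CD}G^2/\epsilon^2$.

The order $\epsilon^{-2}$ is optimal for (1), since a linear slope of size $2\epsilon$ loses at most $4L_{max}\epsilon^2$ per step. The full proof is in Appendix A.

**Proof sketch.** We build a potential $V$ comparable to the $p$-th power of the high-curvature part of the gradient. It contracts in expectation, up to an error controlled by A2. For a small $\theta$, the sum $\Phi=f+\theta V$ then decreases in expectation wherever the gradient is small. Where the gradient is large, a short step lowers $\Phi$ by a definite amount. Hence $e^{-K\Phi}$ increases in expectation in both regions when $K$ is large. This quantity is bounded, so its expected increments are summable. ∎

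The next theorem covers $m(1)>1$. By continuity, this condition gives some $q<1$ with $m(q)>1$.

**Theorem 2.** Let the gradients be exact.

(i) Let $0<q<1$ and $m(q)>1$. If $D\ge D_0$ and $\epsilon\le cG$, there is a function $f$ on $\mathbb R^3$ satisfying A1, A2 and A4 such that, from $x_0=0$ and for all $T\ge1$,
$$\mathbb P(\tau_\epsilon\le T)\le CT\exp\!\big(-c(G/\epsilon)^{2(1-q)}\big).$$

(ii) Let $\eta$ be uniform, $0<p<1$ and $m(p)<1$. Under A1, A2 and A4, for all $\epsilon\le G$,
$$\mathbb E\tau_\epsilon\le\exp\!\big(C(1+D)(G/\epsilon)^{4(1-p)/(2-p)}\big).$$

For PLRS with $m(\kappa)=1$ and $0<\kappa<1$, the logarithm of the worst-case expected time therefore lies between $\epsilon^{-2(1-\kappa)+o(1)}$ and $\epsilon^{-4(1-\kappa)/(2-\kappa)-o(1)}$. The full proof is in Appendices B and C.

**Proof sketch of (i).** One coordinate slides down a slope of size $\epsilon$. Its motion forces a second, high-curvature coordinate with amplitude $\epsilon^2$, which A2 permits. This produces a spike of constant size within $O(\epsilon^{-2q})$ steps on average. In that time the slope loses only $O(\epsilon^{2-2q})$ in height. Spikes advance a third coordinate through a ratchet, and each advance regains more than this amount. Reaching the bottom of the slope thus requires an exponentially unlikely shortage of advances. ∎

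Our last theorem shows that the other features of Theorem 1 are necessary once expected descent fails.

**Theorem 3.** Let $0<q<2$ and $m(q)>1$. Such a $q$ exists whenever $m(2)>1$. Let $D\ge D_0$. The following hold in $\mathbb R^3$, from $x_0=0$ and for all $T\ge1$.

(i) There is an $f$ satisfying A1, A2 and A4 such that, with exact gradients,
$$\mathbb P(\tau_{cG}\le T)\le CTe^{-cD}.$$

(ii) There is an $f$ that is bounded below and satisfies A1 and A2 such that, with exact gradients, $f(x_t)\to+\infty$ with probability at least $0.99$.

(iii) If $\sigma\le cG$ and $(\epsilon/G)^2\le c(\sigma/G)^q$, there are a function $f$ and independent, mean-zero noise satisfying A1–A4 such that
$$\mathbb P(\tau_\epsilon\le T)\le CT\exp\!\big(-c(\sigma/G)^q(G/\epsilon)^2\big).$$

The proof is in Appendix D.

**Remark 2 (dropping A2).** If $\rho$ is unrestricted, we may choose it so that $cG=\epsilon$ in (i). For small $\epsilon$, the expected time is then at least $\exp(c\beta\Delta/\epsilon^2)$. This is tight up to the constant. Indeed, $O(\beta\Delta/\epsilon^2)$ consecutive learning rates in a fixed compact subinterval of $(0,2/\beta)$ must produce an $\epsilon$-stationary point.

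**Remark 3 (attainable accuracy).** Let $m(\kappa)=1$ with $1<\kappa<2$. Let $p\uparrow\kappa$ in Theorem 1 and $q\downarrow\kappa$ in (iii). The worst-case gradient norm attainable in time polynomial in $1/\sigma$ is then $\sigma^{\kappa/2+o(1)}$, which is much larger than the noise level $\sigma$.

## 5 Evaluation of the thresholds

### 5.1 Results for uniform learning rates

Put $a=\beta L_{min}$ and $b=\beta L_{max}$. Direct integration gives
$$m(2)<1\iff a^2+ab+b^2<3(a+b),$$
$$m(1)<1\iff b<\begin{cases}2+\sqrt{2-a^2},&a\le1,\\[2pt]4-a,&a\ge1.\end{cases}$$
Table 1 combines (2), Theorems 1 and 2, and Remark 2.

| Moments | Range of $b$ when $a=0$ | Under A1, A4 | Under A1, A2, A4 |
|---|---|---|---|
| $m(2)<1$ | $b<3$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| $m(1)<1<m(2)$ | $3<b<2+\sqrt2$ | $\exp\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| $m(1)>1$ | $b>2+\sqrt2$ | $\exp\Theta(\epsilon^{-2})$ | at least $\exp(\epsilon^{-c})$ |

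*Table 1: Worst-case $\mathbb E\tau_\epsilon$ as $\epsilon\to0$, for exact gradients and fixed $D\ge D_0$. The first row is classical.*

For comparison, when $a=0$ the logarithmic threshold solves $(b-1)\log(b-1)=b$, so $b\approx4.59$. The last row thus includes schedulers that converge geometrically on every positive definite $\beta$-smooth quadratic.

### 5.2 Limitations

Our results are worst-case statements about first-order stationarity, and we report no experiments. The hard function in Theorem 2 depends on $\epsilon$, although $\beta$, $\rho$ and $\Delta$ do not. We do not optimize $D_0$. We also leave open the boundary cases $m(1)=1$ and, without A2, $m(2)=1$. Finally, Theorem 2 locates the power of $1/\epsilon$ in the exponent only within a factor of two.

## 6 Concluding remarks

The admissible range of a random learning rate depends on the regularity of the Hessian. For bounded smooth functions it is set by the second moment of $|1-\beta\eta|$, and a Lipschitz Hessian replaces this by the first moment. A constant learning rate cannot show the distinction, because all moments then give the same threshold $2/\beta$. It would be interesting to find the corresponding threshold for non-separable convex functions.

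---

# Appendix

Throughout, $\beta=1$ and $b=L_{max}$. Fix a compact interval $S\subset(0,2)$ with $P_S=\mathbb P(\eta\in S)>0$. A step with $\eta\in S$ is called *short*. A superscript $+$ denotes the value after one step.

## A Proof of Theorem 1

Here $\rho=1$ and $0\le f\le D$. The descent lemma gives $\|\nabla f\|^2\le2D$ everywhere. Lemmas 2 and 3 hold for every $p\in(0,2)$ that satisfies (3).

### A.1 A potential for the high-curvature directions

Let $\lambda_0=1/(1+b)$ and $J=[\lambda_0/2,1]$, and write $\|\cdot\|_J$ for the supremum norm on $J$. By (3) and compactness,
$$\vartheta=\max_{\lambda\in J}\mathbb E|1-\lambda\eta|^p<1.$$
Let $Q_n(\lambda)=\prod_{j=1}^n(1-\tilde\eta_j\lambda)$, where the $\tilde\eta_j$ are auxiliary independent copies of $\eta$, and let $Q_0=1$.

Markov's polynomial inequality [3] states that $\|Q'\|_J\le2n^2\|Q\|_J/|J|$ for real polynomials of degree at most $n$. Hence $\|Q_n\|_J$ is at most twice the maximum of $|Q_n|$ over $4n^2+1$ equally spaced points of $J$. It follows that
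$$\mathbb E\|Q_n\|_J^p\le2^p(4n^2+1)\vartheta^n.$$
Fix $n_0$ for which the right side is at most $1/2$.

Choose a smooth, compactly supported $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\lambda_0/2]$ and equals $1$ on $[\lambda_0,1]$. For symmetric $H$ with $\|H\|\le1$, define
$$V(H,g)=\sum_{n=0}^{n_0-1}\mathbb E\|Q_n(H)\psi(H)g\|^p,\qquad V(x)=V(H(x),\nabla f(x)).$$
Then
$$\|\psi(H)g\|^p\le V(H,g)\le C\|\psi(H)g\|^p.\tag{4}$$

**Lemma 2.** There are constants $\gamma,c_0,r_1,C_1>0$ with the following properties. Consider one step of (1) from $x$, and put $r=\|\nabla f(x)\|$ and $\mathcal E=\min(r,r^2)^p+\sigma^p$.

(a) $\mathbb EV(x^+)\le(1-\gamma)V(x)+C_1\mathcal E$.

(b) If $r\le r_1$, then $\mathbb Ef(x^+)\le f(x)-3c_0r^2+C_1r^{2-p}V(x)+C_1\sigma^2$.

(c) If the step is short, then $V(x^+)\le V(x)+C_1\mathcal E$ and $f(x^+)\le f(x)-3c_0r^2+C_1\sigma^2$.

*Proof.* Write $g=\nabla f(x)$, $H=H(x)$ and $\hat g=(I-\eta H)g$.

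*Frozen Hessian.* The vector $\psi(H)g$ lies in the span of the eigenvectors with eigenvalues in $J$. Telescoping the sum that defines $V$ gives
$$\mathbb EV(H,\hat g)=V(H,g)-\|\psi(H)g\|^p+\mathbb E\|Q_{n_0}(H)\psi(H)g\|^p\le V(H,g)-\tfrac12\|\psi(H)g\|^p.$$
Also $\max_{\eta\in S,\lambda\in J}|1-\eta\lambda|<1$. By (4), there is therefore a $\gamma>0$ such that
$$\mathbb EV(H,\hat g)\le(1-2\gamma)V(x),\qquad V(H,\hat g)\le(1-2\gamma)V(x)\ \text{ if }\eta\in S.\tag{5}$$

*Change of the Hessian.* We use the standard Fourier bound for operator functions [1]. Write $\psi(\lambda)=\int\hat\psi(t)e^{it\lambda}dt$. For symmetric $H_1,H_2$ we have $\|e^{itH_1}-e^{itH_2}\|\le|t|\,\|H_1-H_2\|$, and so
$$\|\psi(H_1)-\psi(H_2)\|\le C\|H_1-H_2\|$$
in every dimension. For $n<n_0$, the maps $H\mapsto Q_n(H)\psi(H)$ are thus uniformly bounded and uniformly Lipschitz on $\{\|H\|\le1\}$.

By A1–A3,
$$\|g^+-\hat g\|\le br\min(br,2)+b\sigma,\qquad\|H^+-H\|\le\min(b(r+\sigma),2),\qquad\|\hat g\|\le(1+b)r.$$
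Treating $r\le1$ and $r>1$ separately, we obtain
$$\|Q_n(H^+)\psi(H^+)g^+-Q_n(H)\psi(H)\hat g\|\le C\big(\min(r,r^2)+\sigma\big).$$
The inequality $(v+w)^p\le(1+\gamma)v^p+Cw^p$ for $v,w\ge0$ now gives
$$V(x^+)\le(1+\gamma)V(H,\hat g)+C\mathcal E.$$
With (5), this proves (a) and the first part of (c).

*Function values.* By A1 and A3,
$$f(x^+)\le f(x-\eta g)+C(r\sigma+\sigma^2).\tag{6}$$
We have $g^\top Hg\le\lambda_0r^2+\|\psi(H)g\|^2$, and (4) gives $\|\psi(H)g\|^2\le r^{2-p}V(x)$. Since $\eta\lambda_0\le1$, Taylor's formula and A2 yield
$$f(x-\eta g)\le f(x)-\frac\eta2r^2+\frac{b^2}2r^{2-p}V(x)+\frac{b^3}6r^3.$$
For a short step, the descent lemma gives instead $f(x-\eta g)\le f(x)-cr^2$. Insert these bounds into (6). Absorb the term $r\sigma$ by Young's inequality, and the cubic term by taking $r_1$ small. This proves (b) and the rest of (c). ∎

### A.2 An exponential potential

**Lemma 3.** For every $\Lambda\ge1$ there are numbers $K\in[c,C\Lambda^{2/(2-p)}]$ and $\sigma_0>0$, independent of $f$, and a function $Z:\mathbb R^d\to(0,1]$ with the following property. If $\sigma\le\sigma_0$, and $r=\|\nabla f(x)\|$ satisfies
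$$\min(r,r^2)^p\le\Lambda r^2,\tag{7}$$
then
$$\mathbb EZ(x^+)-Z(x)\ge K\big(c_0e^{-CK(1+D)}r^2-C\sigma^p\big).\tag{8}$$

*Proof.* Set
$$\theta=\frac{c_0}{C_1\Lambda},\qquad r_0=\min\Big\{r_1,\ (\gamma\theta/C_1)^{1/(2-p)}\Big\},\qquad\Phi=f+\theta V.$$
By (4) and $r^2\le2D$, we have $0\le\Phi\le C(1+D)$.

Let $\sigma\le1$ and $C_2=C_1+c_0$. By Lemma 2 and (7), the inequality
$$\Phi(x^+)-\Phi(x)\le-2c_0r^2+C_2\sigma^p\tag{9}$$
holds in expectation when $r\le r_0$. For short steps it holds surely, for every $r$ satisfying (7).

Choose $\sigma_0\le1$ with $C_2\sigma_0^p\le c_0r_0^2$. Choose $v_0>0$ such that $P_Se^v\ge1+v$ for all $v\ge v_0$. Put
$$K=\frac{v_0}{c_0r_0^2},\qquad Z=e^{-K\Phi}.$$
Then $K$ lies in the stated range.

If $r\le r_0$, then (9) and $e^v\ge1+v$ give
$$\mathbb EZ(x^+)\ge Z(x)\big(1+Kc_0r^2-KC_2\sigma^p\big).$$
If $r>r_0$, a short step lowers $\Phi$ by at least $c_0r^2$. Discarding all other steps gives
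$$\mathbb EZ(x^+)\ge P_Se^{Kc_0r^2}Z(x)\ge Z(x)\big(1+Kc_0r^2\big).$$
In both cases (8) follows from $e^{-CK(1+D)}\le Z\le1$. ∎

### A.3 Completion of the proof

Lemma 1 gives (3). For $1\le p<2$, condition (7) holds for every $r$ with $\Lambda=1$. Then $K$ and $\sigma_0$ are constants.

If $\sigma\le\sigma_0$, sum (8) along the trajectory. The left side telescopes to at most $1$, so
$$\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le Ce^{CD}(1+T\sigma^p).$$
If $\sigma>\sigma_0$, the same bound follows from $\|\nabla f\|^2\le2D$.

When $\sigma=0$, the infinite sum $\sum_t\|\nabla f(x_t)\|^2$ has expectation at most $Ce^{CD}$. It is therefore finite almost surely. It is also at least $\epsilon^2\tau_\epsilon$, which proves the last claim. ∎

## B Additional results needed to prove Theorems 2 and 3

Fix $0<q<2$ with $m(q)>1$. Choose $\lambda\in(0,1)$ such that $\mathbb E|1-\lambda\eta|^q>1$. There is then a compact interval $S_+\subset(2/\lambda,\infty)$ with $P_+=\mathbb P(\eta\in S_+)>0$. A step with $\eta\in S_+$ is called *long*. Fix $\gamma\in(0,1/2)$ such that
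$$|1-\lambda\eta|\le1-2\gamma\ \text{ on }S,\qquad|1-\lambda\eta|\ge1+2\gamma\ \text{ on }S_+.$$

### B.1 A forced recursion

The first lemma shows that periodic forcing can start a spike from any state.

**Lemma 4.** For every $M>0$ there are $n_1\in\mathbb N$ and $P_1,\mu_0>0$ with the following property. Let $0\le\mu\le\mu_0$, and start the recursion
$$v^+=(1-\lambda\eta)v-\eta\sin w,\qquad w^+=w+\eta(1-\mu^2v\cos w)\tag{10}$$
from any point with $|v|\le M$. With probability at least $P_1$, it reaches $|v|>M$ within $n_1$ steps.

*Proof.* First let $\mu=0$. For $\eta\in S\cup S_+$, put
$$\Gamma_\eta(w)=-\operatorname{Im}\frac{e^{iw}}{\lambda+(e^{i\eta}-1)/\eta}.$$
The denominator is nonzero because $|1-\lambda\eta|\ne1$. Substitution shows that a step of size $\eta$ multiplies $v-\Gamma_\eta(w)$ by $1-\lambda\eta$.

Pick $\eta_-\in S$ and $\eta_+\in S_+$ in the support of $\eta$. The quantity $|e^{i\eta}-1|/\eta=|\sin(\eta/2)|/(\eta/2)$ exceeds $\sin1$ for $\eta<2$ and is below $\sin1$ for $\eta>2$. Hence $\Gamma_{\eta_-}-\Gamma_{\eta_+}$ is a nonzero sinusoid.

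Repeat the step $\eta_-$. Then $v_n-\Gamma_{\eta_-}(w_n)\to0$. The sinusoid does not tend to zero along $w_n=w_0+n\eta_-$, because $\eta_-$ is not a multiple of $\pi$. So $v_n\ne\Gamma_{\eta_+}(w_n)$ for some $n$. From that state, repeating $\eta_+$ sends $|v|$ to infinity.

Thus every initial point admits a finite sequence of learning rates in the support that leads to $|v|>M$. This strict inequality persists under small changes of the initial point, of $\mu$ and of the learning rates. Neighborhoods of support points have positive probability. A finite cover of the compact set $[-M,M]\times(\mathbb R/2\pi\mathbb Z)$ now gives uniform $n_1$, $P_1$ and $\mu_0$. ∎

### B.2 The construction

Fix smooth functions on $\mathbb R$ as follows.

- $U$ is $1$-periodic, with $U'=-1$ on $[\frac14,1]$ and $U'\ge0$ on $[\frac1{12},\frac16]$.
- $\chi$ takes values in $[0,1]$, with $\chi(y)=0$ for $|y|\le1$ and $\chi(y)=1$ for $|y|\ge2$.
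- $\omega$ takes values in $[0,1]$, with $\omega=1$ on $(-\infty,0]$ and $\omega=0$ on $[1,\infty)$.
- $\zeta$ has compact support, with $\zeta(v)=v$ for $|v|\le1$.

A small constant $\delta$ and a large constant $Y$ are chosen below. Put $R=(2b+1)Y$. Let $W$ be a smooth even function, constant outside a compact set, such that
$$|W''|\le\lambda,\qquad W'(y)=\lambda y\ \text{ on }[0,Y],\qquad\lambda Y\le W'\le2Y\ \text{ on }[Y,R].$$

For parameters $0<\nu\le\delta$, $0<h\le\delta/4$ and $s>0$, define the *altitude* $A=hz-\nu u$ and
$$\begin{aligned}F(y,z,u)={}&W(y)+A+\delta\big[(1-k)U(z)+kU(z-\tfrac12)\big]\\&+s\nu\,\zeta(y/\nu)\sin(u/\nu),\qquad k=\chi(y)\omega(A).\end{aligned}\tag{11}$$
We use two versions.

- In the *exact version*, $s\le\delta\nu$ and $\xi_t=0$.
- In the *noisy version*, $s\le\delta$, the last term of (11) is omitted, and $\xi_t=(\pm s,0,0)$ with independent fair signs.

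In both versions, differentiation gives
$$y^+=y-\eta(W'(y)+e),\qquad|e|\le C_*\delta,\qquad|e|\le C_*s\ \text{ if }|y|\le1,\tag{12}$$
where $C_*$ depends only on $U,\chi,\omega,\zeta$. Let $\Theta=1+\delta\chi(y)\omega'(A)(U(z-\frac12)-U(z))$. For small $\delta$ we have $\Theta\in[\frac34,\frac54]$ and
$$\partial_zF=\delta\big[(1-k)U'(z)+kU'(z-\tfrac12)\big]+h\Theta,\qquad-2\nu\le\partial_uF\le-\nu/2.\tag{13}$$

The only unbounded term of $F$ is $A$. Given $B>0$, choose a smooth $\phi$ with $\phi(v)=v$ on $[-B-2,3]$, with $0\le\phi'\le1$, and with $\phi'=0$ outside $[-B-3,4]$. We may take $|\phi''|$ and $|\phi'''|$ bounded by an absolute constant. Our bounded function is
$$f=F-A+\phi(A).$$

We now choose the constants, in this order.

1. Choose $M\ge1$ such that $\mathbb E\big(|1-\lambda\eta|-bC_*/M\big)_+^q>1$. Take $n_1,P_1,\mu_0$ from Lemma 4.
2. Choose $\delta\le\min(\mu_0,1/M)$ so small that (13) holds, $|z^+-z|\le1/20$, $\|\nabla^2(f-W)\|\le1-\lambda$, and $C_*\delta\le\min(\lambda/2,\,1-\lambda,\,\gamma/b)$. This is possible because $\partial_zF$ and $\nabla^2(f-W)$ are $O(\delta)$, uniformly in $Y,B,\nu,h,s$.
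3. Choose integers $n_2\ge1/(\delta\min S)$ and $n_3$ with $(1+\gamma)^{n_3}\ge2$. Put $Y=(b+2)^{n_2+n_3+1}$.

Then $f$ is $1$-smooth and $\sup f-\inf f\le B+C$. Its Hessian Lipschitz constant is at most $C(1+s/\nu^2)$ in the exact version, and at most $C$ in the noisy version. We choose the constants so that the derivative bounds also hold with $\omega$ replaced by $1$.

### B.3 The ratchet

Let $\underline z$ be the largest element of $\frac14+\frac12\mathbb Z$ that does not exceed $z$. The next two lemmas concern the iterates on $F$.

**Lemma 5.** The following hold for every realization.

(a) The set $\{|y|\le R\}$ is invariant. There is a constant $n_4$ such that $n_4$ short steps lead from this set to $\{|y|\le1\}$. Further short steps preserve $|y|\le1$.

(b) If $|y|\le Y$, then $|y^+|\le(b+2)\max(|y|,1)$. If also $|y|\ge1$ and the step is long, then $|y^+|\ge(1+\gamma)|y|$.

(c) The sequence $\underline z_t$ is nondecreasing, and $0\le u^+-u\le2b\nu$.

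(d) If $x_0=0$, then $A_t\le2$ for all $t$.

*Proof.* (a) Consider $0\le y\le R$; the negative case is the same. By (12), $y^+\ge-2bY-1\ge-R$. If $y\ge1$, then $W'(y)\ge\lambda$ and so $y^+\le y$. If $y\le1$, then $y^+\le2$. This proves invariance.

For $1\le|y|\le R$ we have $y^+=(1-\eta\lambda')y$, where $\lambda'=(W'(y)+e)/y\in[\lambda/(2R),1]$. Short steps therefore contract $|y|$ by a fixed factor. For $|y|\le1$, a short step gives $|y^+|\le1-2\gamma+\gamma<1$.

(b) This follows from $y^+=(1-\lambda\eta)y-\eta e$ and $|\eta e|\le\gamma$.

(c) If $z\in[\underline z,\underline z+\frac14]$, then $U'(z)=U'(z-\frac12)=-1$, so $z$ increases by (13). Otherwise $z$ is more than $\frac14$ above $\underline z$ and moves by at most $\frac1{20}$. The claim about $u$ follows from (13).

(d) While $A\ge1$ we have $k=0$, so $\partial_zF>0$ on $[\frac1{12},\frac16]+\mathbb Z$. One step cannot cross such an interval. Hence every condition $z\le j+\frac16$, with $j\in\mathbb Z$, is preserved while $A\ge1$. During a visit to $\{A\ge1\}$, the coordinate $z$ therefore gains at most $1$. The visit begins with $A\le1+h/20$, and $u$ never decreases. Thus $A\le1+2h\le2$. ∎

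**Lemma 6.** There are a constant $P_*>0$ and an integer $N\le Cs^{-q}$, neither depending on $h$, with the following property. From any state with $|y|\le R$ and $A\le-1$, the value $\underline z$ increases within $N$ steps with probability at least $P_*$. If $\omega$ is replaced by $1$, the restriction on $A$ is unnecessary.

*Proof.* Until $\underline z$ increases, we have $A\le-1+h/2<0$. It therefore suffices to treat $\omega\equiv1$, for which Lemma 5(a)–(c) still hold.

*Waiting for a spike.* Start from $|y|\le1$, and let $\tau$ be the first time at which $|y|>1$. We claim that
$$\mathbb E\tau\le Cs^{-q}.\tag{14}$$
Note that $Ms\le1$, and let $X_t=\max(|y_t|,Ms)^q$. If $|y_t|\le Ms$, then $X_{t+1}\ge X_t$. If $Ms<|y_t|\le1$, then (12) gives
$$|y_{t+1}|\ge|y_t|\big(|1-\lambda\eta_{t+1}|-bC_*/M\big)_+.$$
By the choice of $M$, the conditional expectation of $X_{t+1}-X_t$ is then at least $cs^q$. Since $X_t\le R^q$, summing up to time $\tau$ gives
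$$\mathbb E\,\#\{t\le\tau:|y_t|>Ms\}\le Cs^{-q}.\tag{15}$$

Next, from $|y|\le Ms$ the iterate reaches $|y|>Ms$ within a constant number $n$ of steps, with probability at least a constant $P>0$. In the exact version, put $v=y/s$, $w=u/\nu$ and $\mu=s/\nu\le\delta$. As long as $|v|\le M$ we have $|y|\le\nu$, and these variables obey (10). Lemma 4 then applies. In the noisy version, a long step with a favorable sign increases $|y|$ by at least $2s$, so $\lceil M\rceil$ such steps suffice.

Divide time into blocks of $n+1$ consecutive times. A block that starts before $\tau$ contains a time counted in (15) with conditional probability at least $P$. Hence
$$P\sum_{j\ge0}\mathbb P\big(\tau>j(n+1)\big)\le Cs^{-q},$$
which proves (14).

*The case $\underline z\in\frac14+\mathbb Z$.* Here $U'(z)=-1$ throughout $[\underline z,\underline z+\frac12)$. Suppose the next $n_4+n_2$ steps are short. By Lemma 5(a), $k=0$ during the last $n_2$ of them. By (13), each of these raises $z$ by at least $(\delta/2)\min S$ until $\underline z$ increases. By the choice of $n_2$, it does increase. This event has probability $P_S^{n_4+n_2}$.

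*The case $\underline z\in\frac34+\mathbb Z$.* Here $U'(z-\frac12)=-1$ throughout $[\underline z,\underline z+\frac12)$. Consider the following sequence of events.

1. The first $n_4$ steps are short, so that $|y|\le1$.
2. The iterate reaches $|y|>1$ within $Cs^{-q}$ further steps. For a large enough $C$, this has probability at least $1/2$ by (14).
3. The following $n_3+n_2$ steps are long.

By Lemma 5(b) and the choice of $Y$, we have $2\le|y|\le Y$ during the last $n_2$ steps. Thus $k=1$ during these steps, and $\underline z$ increases as in the first case. By the strong Markov property, the sequence has probability at least $\frac12P_S^{n_4}P_+^{n_2+n_3}$. ∎

### B.4 The time to descend

**Lemma 7.** In either version, suppose that $\nu^2s^{-q}\le c$. Then $h$ can be chosen so that, for every $B>0$, the iterates on $f$ from $x_0=0$ satisfy
$$\mathbb P(\tau_{\nu/4}\le T)\le CT\exp(-cBs^q/\nu^2)\qquad(T\ge1).$$
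There is also a function that is bounded below, has the same smoothness bounds, and whose values along the iterates tend to $+\infty$ with probability at least $1-C\exp(-cBs^q/\nu^2)$.

*Proof.* Set $h=12bN\nu^2/P_*$. Then $h\le C\nu^2s^{-q}$, so $h\le\delta/4$ when $c$ is small.

First run the iteration on $F$. Put
$$\underline A_t=h\underline z_t-\nu u_t\in[A_t-h/2,A_t],\qquad Z_j=\exp(-\underline A_{jN}/h).$$
Over $N$ steps, the term $-\nu u$ loses at most $2bN\nu^2=P_*h/6$. The term $h\underline z$ never decreases, and it gains at least $h/2$ when $\underline z$ increases.

If $A_{jN}\le-1$, then Lemma 6 and $1-e^{-1/2}>1/3$ give
$$\mathbb E[Z_{j+1}\mid x_{jN}]\le e^{P_*/6}(1-P_*/3)Z_j\le e^{-P_*/6}Z_j.\tag{16}$$
If $A_{jN}>-1$, then $Z_{j+1}\le e^{1+1/h}$ surely. Since $Z_0=e^{1/4}$, it follows that $\mathbb EZ_j\le Ce^{1/h}$ for all $j$.

Suppose that $A_t\le-B-2$ for some $t\in[jN,(j+1)N)$. Then $\underline A_{jN}\le-B-1$, so $Z_j\ge e^{(B+1)/h}$. Markov's inequality and a union bound over $j$ give
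$$\mathbb P\Big(\min_{t\le T}A_t\le-B-2\Big)\le CTe^{-B/h}.$$
Outside this event, Lemma 5(d) shows that the iterates stay in the region where $f=F$ up to time $T$. They are then also the iterates on $f$, and $\|\nabla f(x_t)\|\ge\nu/2$ by (13). This proves the first claim.

For the second claim, replace $\omega$ by $1$, and change $\phi$ so that $\phi(v)=v$ for all $v\ge-B-2$. The resulting $f$ is bounded below and has the same smoothness bounds. For the corresponding $F$, inequality (16) holds at every block, so $\sum_j\mathbb EZ_j\le C$. Hence $Z_j\to0$ and $A_t\to\infty$ almost surely. Moreover, the probability that $A_t\le-B-2$ at some time is at most $Ce^{-B/h}$. Outside that event, $f(x_t)=F(x_t)\ge A_t-C\to\infty$. ∎

**Rescaling.** In the applications below, the Hessian Lipschitz constant of $f$ is at most a constant $\rho_0\ge1$. We pass to the function $\rho_0^2f(x/\rho_0)$, which is $1$-smooth and $1$-Hessian Lipschitz. This multiplies iterates, gradients and noise by $\rho_0$, and function values by $\rho_0^2$. Lower bounds on the gradient norm are preserved.

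## C Proof of Theorem 2

(i) Use the exact version with $\nu=4\epsilon$, $s=\nu^2$ and $B=1$. Since $q<1$, the conditions $s\le\delta\nu$ and $\nu^2s^{-q}=\nu^{2(1-q)}\le c$ hold for small $\epsilon$. The Hessian Lipschitz constant and the range of $f$ are bounded independently of $\epsilon$. After rescaling, $f$ therefore satisfies A1, A2 and A4 for every $D\ge D_0$. Lemma 7 gives the stated bound.

(ii) Lemma 1 gives (3). Apply Lemma 3 with $\sigma=0$ and $\Lambda=\epsilon^{-2(1-p)}$. Condition (7) holds whenever $r>\epsilon$, since then $r^{2p}\le\Lambda r^2$. Summing (8) over $t<\tau_\epsilon$ gives
$$Kc_0e^{-CK(1+D)}\epsilon^2\,\mathbb E\tau_\epsilon\le1,\qquad c\le K\le C\epsilon^{-4(1-p)/(2-p)}.$$
Absorbing the factor $\epsilon^{-2}$ into the exponential proves the claim. ∎

## D Proof of Theorem 3

(i) Use the exact version with $s=\delta\nu$. Since $q<2$, we can fix a constant $\nu\le\delta$ for which $\nu^2s^{-q}=\delta^{-q}\nu^{2-q}\le c$. The Hessian Lipschitz constant is then at most a constant $\rho_0$, for every $B$.

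Take $B=D/(2\rho_0^2)$. After rescaling, the range of $f$ has length at most $\rho_0^2(B+C)$, which is at most $D$ when $D\ge D_0$. Lemma 7 gives $\mathbb P(\tau_{\nu/4}\le T)\le CTe^{-cD}$.

(ii) Keep these values of $\nu$ and $s$. Apply the second part of Lemma 7 with $B$ large enough, and rescale.

(iii) Use the noisy version, whose Hessian Lipschitz constant is at most a constant $\rho_0$ for all admissible parameters. Take $s=\sigma/\rho_0$, $\nu=4\epsilon$ and $B=1$. The hypotheses on $\sigma$ and $\epsilon$ give $s\le\delta$, $\nu\le\delta$ and $\nu^2s^{-q}\le c$. After rescaling, the noise has mean zero and norm $\sigma$, and A1–A4 hold for $D\ge D_0$. Lemma 7 gives
$$\mathbb P(\tau_\epsilon\le T)\le CT\exp(-c\sigma^q/\epsilon^2).\qquad\blacksquare$$
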